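# THE PRICE OF SHARED KEYS IN STATIC ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many query slots make up for a missing key dimension? In the static-read theory of quadratic coverage, $h$ heads with $R$ slots each handle $D$ prototypes and $s$ corrupted heads once $h\ge 2s+1$ and $hR\ge(2s+1)D$. That theory lets each slot score tokens freely, whereas the slots of an attention head share one key in $\mathbb R^w$. We determine the cost of this sharing. For nondegenerate prototypes, the threshold for zero length-uniform error becomes $h\min\{R,w\}\ge(2s+1)D$. When the load $k=\lceil(2s+1)D/h\rceil$ exceeds $w$, no finite number of slots gives zero error, and the optimal error is

$$\Theta\big(R^{-\lfloor w/2\rfloor/(k-w)}\big).$$

The bounds match for every key width and fault budget, with no logarithmic loss. The converse allows arbitrary key maps, value widths and Lipschitz decoders, and its exponent comes from the upper bound theorem for polytopes. The construction spreads the digits of the surplus features over $\lfloor w/2\rfloor$ parabolas. Continuous keys face an additional topological obstruction. Even with such keys, extra slots reduce the cost of faults from a factor $2s+1$ in head count to an additive $2s$, up to a constant factor in the fault-free term.

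## 1 INTRODUCTION

Pooling layers apply many learned queries to a common set of keys (Lee et al., 2019; Jaegle et al., 2021). Multi-query and grouped-query attention share keys in order to save memory (Shazeer, 2019; Ainslie et al., 2023). In both designs, a key coordinate is stored once per token, while an additional query needs no per-token storage. This suggests a quantitative question: *when the keys are too narrow for a retrieval task, at what rate can additional queries compensate?*

**What the read count leaves open.** Anonymous (2027) analyzes one round of static softmax reads for the coverage of $D$ prototypes. Without faults, stable approximation at all lengths requires $hR\ge D$. With $s$ corrupted heads, the requirements are $h\ge2s+1$ and $hR\ge(2s+1)D$, and they are attained on multisets of equidistant prototypes. Beyond $2s+1$ heads, only the product $hR$ matters. That work assumes enough room for its keys and queries, and explicitly excludes substitution at fixed width.

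We fix the key width $w$ and allow arbitrary tokens in the cube. If $h\ge2s+1$, $w\ge2$ and $hw<(2s+1)D$, the number of slots necessary and sufficient for error $\varepsilon$ is

$$\boxed{R=\Theta\Big(\varepsilon^{-(k-w)/\lfloor w/2\rfloor}\Big),\qquad k=\Big\lceil\frac{(2s+1)D}{h}\Big\rceil.}$$

**How to read the law.** If $w$ is even and $h$ divides $(2s+1)D$, the exponent of $1/\varepsilon$ equals $2[(2s+1)D/(hw)-1]$. The architecture then enters only through its total key width $hw$. Cutting that width to half of $(2s+1)D$ costs $\Theta(\varepsilon^{-2})$ slots, and cutting it to a third costs $\Theta(\varepsilon^{-4})$. These exponents do not depend on the number of prototypes.

**Contributions.**

(i) **A shared-key threshold.** Zero error requires exactly $h\ge2s+1$ and $h\min\{R,w\}\ge(2s+1)D$ (Theorem 3.1).

(ii) **A sharp exchange law below the threshold.** A finite-length converse and an explicit construction give the optimal order of error in $R$, including all fractional exponents (Theorem 3.2).

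(iii) **The effect of continuity.** We give a necessary and a sufficient head count for slots to help continuous keys. We also identify a range in which continuous keys attain the unrestricted exponent (Theorem 4.1).

## 2 Shared keys and the error being measured

We use the target of Anonymous (2027). For distinct $a_1,\dots,a_D\in[0,1]^d$ with $D\ge2$, put

$$f_i(x)=\|x-a_i\|_2^2/d,\qquad H(X)=\max_{i\in[D]}\min_{t\in[T]}f_i(x_t).\tag{1}$$

Head $g\in[h]$ has a key map $\kappa_g:[0,1]^d\to\mathbb R^w$ and fixed queries $p_{g1},\dots,p_{gR}\in\mathbb R^w$. The model computes

$$A_{gr}(X)=\frac{\sum_t e^{\langle p_{gr},\kappa_g(x_t)\rangle}v_{gr}(x_t)}{\sum_t e^{\langle p_{gr},\kappa_g(x_t)\rangle}},\qquad \widehat H(X)=G\big((A_{gr}(X))_{g,r}\big).\tag{2}$$

Key and value maps are arbitrary functions of the token. Values have any finite width and diameter at most $V$, and $G$ is globally $L$-Lipschitz, both in the infinity norm. Taking $w\ge R$ recovers unrestricted static reads.

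An adversary may replace all reads of up to $s\ge0$ heads by arbitrary vectors, without saying which heads. Let $\mathcal E_T$ be the worst absolute error over such corruptions and over $X\in([0,1]^d)^T$. Fix $C\ge1$ and define

$$\mathcal E^*=\sup_{T\ge D}\ \inf\{\mathcal E_T:\text{ models (2) with }LV\le C\}.\tag{3}$$

Every component of the model may therefore depend on $T$. Throughout,

$$q=2s+1,\qquad k=\lceil qD/h\rceil,\qquad m=\lfloor w/2\rfloor.$$

Asymptotic notation refers to $R\to\infty$ or $\varepsilon\to0$, with the prototypes and $h,w,s$ fixed.

**Nondegenerate prototypes.** Our constructions work for all prototypes. The converses need the $D$ distances to vary independently, with each able to determine $H$. Call the prototypes *nondegenerate* if there is $x_0\in(0,1)^d$ such that the vectors $a_i-x_0$ are linearly independent and, for all $i\ne j$, some token $y_{ij}$ satisfies

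$$f_j(y_{ij})<f_i(x_0)<f_i(y_{ij}).\tag{4}$$

This includes the scaled basis vectors used in the reliability experiments of Anonymous (2027). It also includes every affinely independent set of $D\le d$ points at Euclidean distance less than $1/6$ from the center of the cube. Appendix A checks both examples and defines a constant $\rho>0$ that depends only on the prototypes.

## 3 Sharp laws for slots and key width

### 3.1 When are slots as good as free reads?

**Theorem 3.1 (Shared-key threshold).** *For nondegenerate prototypes, $\mathcal E^*=0$ if and only if*

$$h\ge q\qquad\text{and}\qquad h\min\{R,w\}\ge qD.\tag{5}$$

Under (5), each head can store $k$ of the distances as key coordinates and read each with one slot. Necessity does not follow from a rank count, because the key map is arbitrary. Indeed, if every token is itself a prototype, two key coordinates suffice: place the prototypes on a parabola and select each by a supporting line. The obstruction appears when a head must rank many tokens by several independent distances at once. The next theorem measures it.

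### 3.2 Below the threshold, error follows a power law

**Theorem 3.2 (Slot–width exchange law).** *Let $h\ge q$ and $k>w$, and put $\Gamma=2^{w+1}h\binom Dk k^w(3w)^m$. For nondegenerate prototypes, every model (2) at every length $T\ge D$ satisfies*

$$\mathcal E_T\ \ge\ \frac\rho4\,(\Gamma R^m)^{-1/(k-w)}-\frac{LV\,hR}{T-D+1}.\tag{6}$$

*For arbitrary prototypes,*

$$\mathcal E^*\le 2^m\,(2w/R)^{m/(k-w)}.\tag{7}$$

*Hence, for nondegenerate prototypes,*

$$\boxed{\mathcal E^*=\Theta\big(R^{-\lfloor w/2\rfloor/(k-w)}\big).}\tag{8}$$

The lower bound persists as $T\to\infty$ whenever $LV=o(T)$. The construction has $L=1$ and $V\le1$, and all its slots share one value map. For error $\varepsilon$, its key entries have $O(\log(1/\varepsilon))$ bits and its scores are at most $\mathrm{poly}(1/\varepsilon)\log T$ in magnitude.

**Why polytopes set the exponent.** Consider a grid of tokens on which each distance takes $N$ values. A token that improves one distance must outscore all tokens that are worse in that distance, in some slot of each of $q$ heads. Otherwise repetition and corruption hide it. By averaging, one head does this for $k$ distances on a constant fraction of a $k$-dimensional grid.

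The level sets of those distances are then cut out in key space by fewer than $kN$ polyhedra, each with at most $R$ facets. Such polyhedra distinguish only $O(N^wR^m)$ points, which forces $N^k=O(N^wR^m)$. Counting cells of the bounding hyperplanes instead would give $R^w$ in place of $R^m$ and miss the true exponent. Appendices A and B give the proof.

**How the rate is attained.** Split the key space into $m$ planes, and place $B$ small clusters along a parabola in each. Two nearly parallel queries select a cluster and read two features inside it. Together with the spare coordinate when $w$ is odd, this handles $w$ features.

The other $k-w$ features are encoded by the choice of clusters, so $B^m=N^{k-w}$. When $m$ does not divide $k-w$, some feature must be split between planes. A third query per cluster selects the leading digits of such a feature in one plane and compares its remaining digits linearly across the others. Thus $O(B)$ slots suffice (Appendix C).

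### 3.3 Equal read counts, different costs

For $D=8$ and one corrupted head, the layouts $3\times8$, $6\times4$ and $12\times2$ all meet the free-read threshold. Table 1 shows how they separate once key width is counted.

Table 1: Slots per head needed for error $\varepsilon\to0$, with $D=8$ and $s=1$. Powers are exact up to constant factors, and integers are exact. All entries follow from Theorems 3.1 and 3.2.

| Heads | $w=2$ | $w=3$ | $w=4$ | $w=5$ | $w=6$ | $w=7$ | $w=8$ |
|---|---|---|---|---|---|---|---|
| 3 | $\varepsilon^{-6}$ | $\varepsilon^{-5}$ | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-1/3}$ | 8 |
| 6 | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | 4 | 4 | 4 | 4 | 4 |
| 12 | 2 | 2 | 2 | 2 | 2 | 2 | 2 |

## 4 What changes when keys must be continuous

The keys attaining (7) are lookup tables on quantized distances. This suits a discrete vocabulary, but a network acting on continuous tokens produces continuous keys. Let $\mathcal E^*_{\rm cont}\ge\mathcal E^*$ denote (3) with every $\kappa_g$ required to be continuous.

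**Theorem 4.1 (Continuous keys).** *Let $h\ge q$.*

*(a) If the prototypes are nondegenerate and $(h-2s)w<D$, then $\mathcal E^*_{\rm cont}\ge\rho/2$ for every $R$.*

*(b) If $(h-2s)m>D$, then $\mathcal E^*_{\rm cont}=O(R^{-1/D})$.*

*(c) If $w\ge2$, $h\ge q+D$ and $k'=\lceil(q+D)D/h\rceil>w$, then $\mathcal E^*_{\rm cont}=O(R^{-m/(k'-w)})$.*

Without faults this gives a dichotomy. If $hw\ge D$, the construction for Theorem 3.1 is continuous and needs only $\lceil D/h\rceil$ slots. If $hw<D$, no number of slots removes the error floor.

With faults, slots do substitute for heads. Keeping $R$ bounded as $\varepsilon\to0$ requires at least $(2s+1)D/w$ heads. If $R$ may grow and $w\ge2$, the least sufficient head count lies between

$$2s+\lceil D/w\rceil\qquad\text{and}\qquad 2s+1+\lfloor D/m\rfloor.\tag{9}$$

We do not determine its exact value for $s\ge1$.

Part (c) shows that the exponent in (8) does not depend on discontinuity, since continuous keys attain it whenever $k'=k$. For example, $D=4$, $w=2$, $h=30$ and $s=8$ give $\mathcal E^*_{\rm cont}=\Theta(1/R)$. The proofs are in Appendix D.

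## 5 Relation to prior theory

**Head counts.** The closest work is Anonymous (2027). We take from it the target, the fault model, the common-background argument behind Lemma A.1, and the cyclic placement of replicas. Yu et al. (2026) and Hsu and Xu (2026) prove head-count lower bounds for retrieving several extrema. Their heads have one query each, so a head produces a single scalar score and no sharing between slots arises. Rajaraman et al. (2026) give dimension-independent head bounds for Boolean functions. Appendix E extends our laws to position-independent targets of the form studied by Yu et al.

**Rank and embedding dimension.** Bhojanapalli et al. (2020) and Amsel et al. (2025) establish limitations of low-rank heads. In the latter work, the resource traded against rank is additional heads, each with new keys. Adler (2025) studies how a key budget should be divided among heads to store relations. Weller et al. (2025) and Jayaram (2026) prove dimension limitations for single-vector retrieval. Here the number and width of the keys stay fixed, and only the number of queries grows. We know of no earlier matching bounds for this exchange, even for one head without faults.

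**Geometric ingredients.** Aronov et al. (2025) prove that $n$ polyhedra in $\mathbb R^w$ with $F$ facets in total induce a subdivision of complexity $O(n^{\lceil w/2\rceil}F^{\lfloor w/2\rfloor})$, and that this is tight. The bound goes back to Aronov, Bern and Eppstein. Lemma B.1 is a version of it, which we derive from McMullen (1970) to obtain explicit constants. Tightness of that bound does not imply (7): attention needs nested families of polyhedra that use only $R$ normals and realize an entire product grid. Lemma C.2 supplies them, starting from the classical fact that products of polygons have the largest possible order of vertices.

Theorem 4.1 uses three established ideas. Wagstaff et al. (2022) apply the Borsuk–Ulam theorem to set encoders. Staggered grids come from Kolmogorov (1957) and Ostrand (1965). The squared-polynomial selector is the standard proof that cyclic polytopes are neighborly (Gale, 1963), a fact used for attention by Sanford et al. (2023).

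**Conclusion.** Slots act as independent reads only up to the key width. Past that point they buy accuracy at the polynomial rate (8). The constants in this law are not sharp, and the converse does not cover degenerate geometries such as $D>d$. The results concern what one static round can represent, and make no claim about training or deeper networks.

## A From coverage to separation of keys

**The two nondegenerate examples.** For $a_i=ce_i\in[0,1]^D$, take $x_0=\tau\mathbf 1$ with $0<\tau<1$ and $\tau\ne c/D$. The matrix $cI-\tau\mathbf 1\mathbf 1^\top$ is invertible, so the gradients $\nabla f_i(x_0)=2(x_0-a_i)/d$ are independent. All $f_i(x_0)$ are equal. A small step from $x_0$ that decreases $f_j$ and increases $f_i$ gives (4).

For the second example, choose $x_0$ in the same open ball and outside the affine hull of the prototypes. Put $r=\|x_0-a_i\|_2<1/3$, choose $0<\tau<\min\{r,\|a_j-a_i\|_2\}$, and set

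$$y_{ij}=a_j+(r-\tau)\frac{a_j-a_i}{\|a_j-a_i\|_2}.$$

This point is within $1/2$ of the center, so it lies in the cube. Its distance to $a_j$ is less than $r$, and its distance to $a_i$ is greater than $r$.

**Local coordinates.** For nondegenerate prototypes, $f=(f_1,\dots,f_D)$ has Jacobian of rank $D$ at $x_0$. It therefore has a continuous local right inverse. For small $\rho>0$ we obtain a continuous $\phi:[0,1]^D\to[0,1]^d$ with

$$f(\phi(u))=f(x_0)-\rho u.$$

Choose $\rho$ small enough that also $f_j(y_{ij})\le f_i(x_0)-\rho$ for all $i\ne j$.

Fix $i$. Suppose the set of tokens in $X$ is $\{y_{ij}:j\ne i\}\cup\phi(S)$, with $S\ne\emptyset$. By (4), the minimum of $f_i$ is attained in $\phi(S)$, and it is at least $f_i(x_0)-\rho$. Every other $f_j$ has minimum at most $f_i(x_0)-\rho$. Thus

$$H(X)=f_i(x_0)-\rho\max_{u\in S}u_i.\tag{10}$$

Say that a head *separates* $u$ from a finite set $S\subset[0,1]^D$ if one of its slots scores $\phi(u)$ strictly above every token in $\phi(S)$. Every head separates $u$ from the empty set.

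**Lemma A.1.** *Let $\theta>0$, and let $S$ be finite and nonempty with $u'_i\le u_i-\theta$ for all $u'\in S$. If at most $2s$ heads separate $u$ from $S$, then*

$$\mathcal E_T\ge\frac{\rho\theta}{2}-\frac{LV\,hR}{T-D+1}.$$

*Proof.* For each of the $hR$ slots, designate a highest-scoring token of $\phi(S)$. Let $n=\lfloor(T-D)/(hR)\rfloor$. Form a background from the $D-1$ tokens $y_{ij}$ and $n$ copies of each designated token. Pad it to length $T-1$ with a token $x'\in\phi(S)$. Append $\phi(u)$ to obtain $X^+$, and append $x'$ to obtain $X^-$. By (10), $H(X^-)-H(X^+)\ge\rho\theta$.

Consider a slot of a nonseparating head. The background contains $n$ tokens that score at least as high as either appended token. The appended token therefore has attention weight at most $1/(n+1)$. Both reads lie within $V/(n+1)$ of the read of the background alone, so they differ by at most $2V/(n+1)$.

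Split the separating heads into two groups of size at most $s$. On $X^+$, replace the first group's reads by their values on $X^-$. On $X^-$, replace the second group's reads by their values on $X^+$. The two decoder inputs now agree on every separating head. Hence $\rho\theta\le2\mathcal E_T+2LV/(n+1)$. Finally, $n+1\ge(T-D+1)/(hR)$. □

## B Proof of the lower bound

The upper bound theorem (McMullen, 1970) states, in dual form, that a $w$-dimensional polytope with $F$ facets has at most

$$\binom{F-\lceil w/2\rceil}{\lfloor w/2\rfloor}+\binom{F-\lfloor w/2\rfloor-1}{\lceil w/2\rceil-1}\le2F^m\tag{11}$$

vertices.

**Lemma B.1.** *Let each of $P_1,\dots,P_n\subseteq\mathbb R^w$ be an intersection of at most $R$ closed halfspaces. The number of distinct patterns $\{j:z\in P_j\}$, over $z\in\mathbb R^w$, is at most $2^{w+1}(n+1)^w(3wR)^m$.*

*Proof.* Choose one witness point per pattern, and a simplex $P_0$ containing all witnesses in its interior. Enlarge the halfspaces slightly, so that no witness lies on a bounding hyperplane and no witness changes its pattern. A further small perturbation preserves these properties and puts all hyperplanes, including those of $P_0$, in general position. Any $w$ normals are then independent, and no $w+1$ hyperplanes meet.

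For a witnessed pattern $\sigma$, let $Q_\sigma$ consist of the points interior to $P_0$, interior to $P_j$ for $j\in\sigma$, and outside $P_j$ for $j\in[n]\setminus\sigma$. This set is nonempty and bounded. Let $z$ have maximal Euclidean norm in its closure. Call a bounding hyperplane of $P_j$, $0\le j\le n$, *active* if it contains $z$ and $z\in P_j$.

Near $z$, membership in $Q_\sigma$ depends only on the signs of the affine functions defining the active hyperplanes. Suppose fewer than $w$ are active, and take $\xi\ne0$ parallel to all of them. Translating points of $Q_\sigma$ that converge to $z$ shows that $z\pm\tau\xi\in\overline{Q_\sigma}$ for small $\tau>0$. One of these points has larger norm, a contradiction. So exactly $w$ hyperplanes are active.

Let $J\subseteq[n]$ index the polyhedra other than $P_0$ that have an active hyperplane. Then $|J|\le w$, and $z$ is a vertex of $P_0\cap\bigcap_{j\in J}P_j$. This polytope is full-dimensional and has at most $wR+w+1\le3wR$ facets. There are at most $(n+1)^w$ choices of $J$, and by (11) at most $2(3wR)^m$ choices of $z$ for each.

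For $j\in[n]\setminus J$, the point $z$ is either interior to $P_j$ or outside it, which determines whether $j\in\sigma$. Thus at most $2^w$ patterns give the same pair $(J,z)$. □

**Proof of (6).** Put $N=\lfloor(\Gamma R^m)^{1/(k-w)}\rfloor+1$. Then

$$N^{k-w}>\Gamma R^m,\qquad 2\le N\le2(\Gamma R^m)^{1/(k-w)}.\tag{12}$$

Identify $u\in\{0,\dots,N-1\}^D$ with the point $u/N$ and with the token $\phi(u/N)$. Let $S_{i,b}$ be the set of grid points whose $i$th coordinate is less than $b$.

Suppose that, for every $u$ and $i$, at least $q$ heads separate $u$ from $S_{i,u_i}$. Each $u$ then has at least $qD$ separating head–coordinate pairs, so some head accounts for at least $k$ coordinates. Note that $k\le D$, since $h\ge q$. Label $u$ by such a head $g$, a set $I$ of $k$ such coordinates, and the values of $u$ outside $I$. There are at most $h\binom DkN^{D-k}$ labels. Some label is therefore shared by a set $U$ with

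$$|U|\ge N^k\Big/\Big[h\binom Dk\Big].$$

For this $g$ and $I$, and for $i\in I$ and $1\le b<N$, define

$$P_{i,b}=\Big\{z\in\mathbb R^w:\ \langle p_{gr},z\rangle\le\max_{u'\in S_{i,b}}\langle p_{gr},\kappa_g(u')\rangle\ \text{ for all }r\in[R]\Big\}.$$

Let $u\in U$. If $u_i<b$, then $u\in S_{i,b}$, so $\kappa_g(u)\in P_{i,b}$. If $u_i\ge b$, then $g$ separates $u$ from $S_{i,u_i}\supseteq S_{i,b}$, so $\kappa_g(u)\notin P_{i,b}$. The pattern of $\kappa_g(u)$ thus determines $u_i$ for all $i\in I$, and distinct points of $U$ have distinct patterns.

Apply Lemma B.1 with $n=k(N-1)\le kN-1$. It gives

$$N^k\le h\binom Dk\,2^{w+1}(kN)^w(3wR)^m=\Gamma N^wR^m,$$

contradicting (12).

Hence some $u$ is separated from some $S_{i,u_i}$ by at most $2s$ heads. This set is nonempty because $h>2s$. Lemma A.1 with $\theta=1/N$, together with (12), proves (6). Letting $T\to\infty$ gives the lower bound in (8). □

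## C Matching constructions

Fix $\theta,\delta>0$. Say that head $g$ *serves* a token $x$ for prototype $i$ if one of its queries $p$ satisfies

$$\langle p,\kappa_g(x)-\kappa_g(x')\rangle\ge\delta\qquad\text{whenever }f_i(x')>f_i(x)+\theta.\tag{13}$$

**Lemma C.1.** *If every pair $(x,i)$ is served by at least $q$ heads, then $\mathcal E^*\le\theta$. If the keys are continuous, then $\mathcal E^*_{\rm cont}\le\theta$.*

*Proof.* Multiply all queries by $\beta/\delta$, and give every slot the value $f(x)\in[0,1]^D$. Write $z_{gri}$ for coordinate $i$ of the received read $(g,r)$. Let $\widehat\mu_i$ be the $(s+1)$st smallest of the $h$ numbers $\min_r z_{gri}$. Output $\max_i\widehat\mu_i$. This decoder is 1-Lipschitz, and $V\le1$.

Let $\mu_i=\min_tf_i(x_t)$, attained at $x$. Every honest read is an average, so its $i$th coordinate is at least $\mu_i$. At most $s$ heads are corrupted, which gives $\widehat\mu_i\ge\mu_i$.

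In a slot satisfying (13), tokens with $f_i>\mu_i+\theta$ have total weight at most $Te^{-\beta}$. At least $s+1$ heads serving $(x,i)$ are honest, so $\widehat\mu_i\le\mu_i+\theta+Te^{-\beta}$. Thus $\mathcal E_T\le\theta+Te^{-\beta}$. For each $T$, let $\beta\to\infty$. □

**Replica placement.** If $h\ge q$, assign prototype $i$ to the heads $qi,\dots,qi+q-1$ modulo $h$. These heads are distinct, and each head receives at most $k$ prototypes. Enlarge its set to a set $I_g\subseteq[D]$ of size exactly $k$.

**Proof of Theorem 3.1.** Under (5), $k\le\min\{R,w\}$. Use the key $(-f_i(x))_{i\in I_g}$, padded with zeros, and coordinate vectors as queries. Condition (13) holds for $i\in I_g$ with $\delta=\theta$, for every $\theta>0$. So $\mathcal E^*=0$.

If $h<q$, Lemma A.1 with $u=\mathbf 1$ and $S=\{0\}$ gives $\mathcal E^*\ge\rho/2$. If $h\ge q$ but (5) fails, then $k>w':=\min\{R,w\}$. When $R<w$, replacing each key by its vector of $R$ scores gives an equivalent model of width $R$. So in either case (6) applies at width $w'$, and $\mathcal E^*>0$. □

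**Lemma C.2 (Packing $k$ rankings into $w$ dimensions).** *Let $k>w\ge2$ and $M\ge2$ be integers. Put $N=M^m$ and $B=M^{k-w}$. There are a table $\kappa:\{0,\dots,N-1\}^k\to\mathbb R^w$, a set of at most $3mB+1$ queries, and $\delta>0$ with the following property. For every $u$ and $i\in[k]$, some query $p$ satisfies*

$$\langle p,\kappa(u)-\kappa(u')\rangle\ge\delta\qquad\text{for all }u'\text{ with }u'_i<u_i.$$

*Proof.* **Digits.** Write each of $u_{w+1},\dots,u_k$ as a word of exactly $m$ base-$M$ digits, most significant first, and concatenate the words. Cut the resulting string into $m$ consecutive blocks of $k-w$ digits. Let $c_\ell(u)\in\{0,\dots,B-1\}$ be the number represented by block $\ell$. The suffix beginning with block $\ell$ represents

$$Z_\ell(u)=\sum_{j=\ell}^m c_j(u)B^{m-j}\in[0,B^m).$$

**Keys.** For an integer $c$, put $\pi(c)=(c,-c^2)$ and $p_c^\pm=(2c\pm\tfrac12,1)$. For integers $c'\ne c$,

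$$\langle p_c^\pm,\pi(c)-\pi(c')\rangle=(c-c')^2\pm\tfrac12(c-c')\ge\tfrac12.\tag{14}$$

With $c=c_\ell(u)$, let $\zeta_\ell(u)\in\mathbb R^2$ solve

$$\langle p_c^+,\zeta_\ell(u)\rangle=u_{2\ell-1},\qquad\langle p_c^-,\zeta_\ell(u)\rangle=u_{2\ell}.$$

Its coordinates are $u_{2\ell-1}-u_{2\ell}$ and $u_{2\ell-1}-(2c+\frac12)(u_{2\ell-1}-u_{2\ell})$. Hence $\|\zeta_\ell(u)\|_\infty\le2BN$. Set

$$\lambda=\frac1{4B^m},\qquad\delta=\frac{\lambda}{16B^2N},\qquad\kappa(u)=\big(\pi(c_\ell(u))+\delta\zeta_\ell(u)\big)_{\ell=1}^m.$$

If $w$ is odd, append $u_w$ as the last key coordinate.

**Queries.** For each plane $\ell\in[m]$ and each $0\le c<B$, include three queries. Two are $p_c^+$ and $p_c^-$ in plane $\ell$, with zeros elsewhere. The third, $p_{\ell,c}$, is obtained from the first by adding $\lambda B^{m-j}$ to the first coordinate of every plane $j\ge\ell$.

Each of these queries has $\ell_1$ norm at most $2B$. The terms $\delta\zeta$ therefore change any difference of two scores by at most $8\delta B^2N=\lambda/2$. If $w$ is odd, also include the last coordinate vector, which handles $i=w$ with gap at least one.

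**The case $i\le2m$.** Let $\ell=\lceil i/2\rceil$ and $c=c_\ell(u)$. In plane $\ell$, use $p_c^+$ if $i$ is odd and $p_c^-$ if $i$ is even. Let $u'_i<u_i$. If $c_\ell(u')=c$, the score difference is exactly $\delta(u_i-u'_i)\ge\delta$. Otherwise, by (14), it is at least $1/2-\lambda/2\ge\delta$.

**The case $i>w$.** Let $\ell$ be the block containing the first digit of the word for $u_i$. Put $c=c_\ell(u)$ and use $p_{\ell,c}$. Let $u'_i<u_i$. Without the terms $\delta\zeta$, the score difference is

$$\langle p_c^+,\pi(c)-\pi(c_\ell(u'))\rangle+\lambda\big(Z_\ell(u)-Z_\ell(u')\big).\tag{15}$$

If $c_\ell(u')\ne c$, this is at least $1/2-\lambda B^m=1/4\ge\lambda$.

Suppose $c_\ell(u')=c$. The two suffixes contain the whole words for $u_i$ and $u'_i$. They agree at all earlier positions, because those positions lie in block $\ell$. So $u'_i<u_i$ implies $Z_\ell(u')\le Z_\ell(u)-1$, and (15) is again at least $\lambda$.

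In both subcases the actual difference is at least $\lambda/2\ge\delta$. □

**Proof of (7).** Let $M=\lfloor(R/(2w))^{1/(k-w)}\rfloor$. If $w=1$ or $M\le1$, the right side of (7) is at least one, and a constant predictor suffices. Otherwise Lemma C.2 uses at most $3mB+1\le2wB\le R$ queries. Quantize the distances by

$$u_i(x)=\min\{N-1,\lfloor N(1-f_i(x))\rfloor\}.$$

Then $f_i(x')>f_i(x)+1/N$ implies $u_i(x')<u_i(x)$. Give head $g$ the key $\kappa((u_i(x))_{i\in I_g})$. It serves every token for every $i\in I_g$, with $\theta=1/N$. Lemma C.1 gives $\mathcal E^*\le M^{-m}$. Since $M\ge\frac12(R/(2w))^{1/(k-w)}$, (7) follows.

The key entries are multiples of $\delta/2$. Their magnitudes, the query norms and $1/\delta$ are polynomial in $N$. With $\beta=\log(TN)$, this gives the precision and score bounds stated after Theorem 3.2. □

## D Proof of the continuous-key bounds

**Part (a).** The Borsuk–Ulam theorem states that every continuous map $S^{D-1}\to\mathbb R^{D-1}$ takes equal values at some antipodal pair (Borsuk, 1933). The boundary of $[0,1]^D$ is such a sphere, with antipode $u\mapsto\mathbf 1-u$.

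Concatenate the maps $\kappa_g\circ\phi$ for any $h-2s$ heads. The target dimension is at most $D-1$, so some boundary pair $u,\mathbf 1-u$ has equal keys in all these heads. After exchanging the two points if necessary, $u_i=1$ for some $i$. At most $2s$ heads separate $u$ from $S=\{\mathbf 1-u\}$. Apply Lemma A.1 with $\theta=1$ and let $T\to\infty$. □

**Staggered interpolation.** Parts (b) and (c) use one method for making a table continuous. Fix $N\ge2$. For head $g$, let $\psi_g$ equal zero on $[0,(g-1)/h]$, increase linearly to one on $[(g-1)/h,g/h]$, and equal one on $[g/h,1]$. Extend it by $\psi_g(y+1)=\psi_g(y)+1$. Then $\psi_g$ is continuous and $\lfloor y\rfloor\le\psi_g(y)\le\lceil y\rceil$. For each $y$, at most one head has $\psi_g(y)\notin\mathbb Z$.

Put $y_i(x)=(N-1)(1-f_i(x))$. For $\tau\in[0,1)$, define the rounding

$$U_g(x,\tau)=\big(\lfloor\psi_g(y_i(x))+\tau\rfloor\big)_{i\in[D]}\in\{0,\dots,N-1\}^D.$$

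Given a table $\widetilde\kappa_g$ on this grid, use the key

$$\kappa_g(x)=\int_0^1\widetilde\kappa_g(U_g(x,\tau))\,d\tau.$$

It is continuous, because $\lfloor\xi+\tau\rfloor\ne\lfloor\xi'+\tau\rfloor$ only on a set of $\tau$ of measure at most $|\xi-\xi'|$. We need two properties.

1. Let $\nu_g(x)$ count the indices $i$ with $\psi_g(y_i(x))\notin\mathbb Z$. Then $\sum_g\nu_g(x)\le D$. Each such coordinate of $U_g(x,\cdot)$ jumps once and the others are constant, so $x$ has at most $\nu_g(x)+1$ distinct roundings in head $g$.

2. Put $\theta=2/(N-1)$. If $f_i(x')>f_i(x)+\theta$, every rounding of $x'$ has a smaller $i$th coordinate than every rounding of $x$. This holds because $y_i(x')<y_i(x)-2$ and rounding moves $y_i$ by less than one.

**Part (b).** Number the grid points by distinct integers $n(u)$. In every head use the table

$$\widetilde\kappa(u)=\big(n(u),n(u)^2,\dots,n(u)^{2m}\big),$$

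padded with a zero if $w$ is odd. For each nonempty set $W$ of at most $m$ grid points in a common unit lattice cube, let $p_W$ be the vector of nonconstant coefficients of

$$z\mapsto-\prod_{u\in W}(z-n(u))^2.$$

Its score is constant on $W$ and at least one lower at every other grid point. There are at most $2^{Dm}N^D$ such queries.

Suppose $\nu_g(x)<m$. By property 1, the roundings of $x$ form such a set $W$. By property 2, a token $x'$ with $f_i(x')>f_i(x)+\theta$ has no rounding in $W$. Integrating shows that head $g$ serves $(x,i)$ for every $i$, with $\delta=1$.

At most $D/m<h-2s$ heads have $\nu_g(x)\ge m$, so at least $q$ heads serve each pair. Lemma C.1 gives $\mathcal E^*_{\rm cont}\le2/(N-1)$ whenever $R\ge2^{Dm}N^D$. □

**Part (c).** Use the cyclic placement with $q+D$ replicas per prototype, so that each head has load $k'$. Take $N=M^m$, and in each head interpolate the table of Lemma C.2 on its $k'$ assigned coordinates.

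Fix $(x,i)$. At most $D$ heads have $\nu_g(x)>0$. In at least $q$ of the heads assigned to $i$, the token $x$ therefore has a single rounding $u$. Let $f_i(x')>f_i(x)+\theta$. By property 2, the query that Lemma C.2 provides for $(u,i)$ scores $u$ at least $\delta$ above every rounding of $x'$. It keeps this gap over their average, so these heads serve $(x,i)$.

Lemma C.1 gives $\mathcal E^*_{\rm cont}\le2/(M^m-1)$ whenever $R\ge2wM^{k'-w}$. □

## E Other functions of retrieved minima

Replace (1) by

$$F\big(\min_tf_1(x_t),\dots,\min_tf_D(x_t)\big).$$

Assume that the $f_i:[0,1]^d\to[0,1]$ are $C^1$ with independent gradients at an interior point $x_0$. Assume also that $F$ is $C^1$ on $[0,1]^D$, that no partial derivative of $F$ vanishes at $f(x_0)$, and that $C\ge\mathrm{Lip}_\infty(F)$. This includes the one-sided Chamfer distance $D^{-1}\sum_i\min_tf_i(x_t)$ for any $D\le d$ affinely independent prototypes. Theorems 3.1, 3.2 and 4.1 then hold with different constants.

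For the constructions, clip each $\widehat\mu_i$ in Lemma C.1 to $[0,1]$ and apply $F$ in place of the maximum. This multiplies the error and the Lipschitz constant by at most $\mathrm{Lip}_\infty(F)$.

For the converses, define $\phi$ as in Appendix A and replace every $y_{ij}$ by $\phi(\mathbf 1-e_i)$. This token fixes all minima except the $i$th. In place of (10), the target becomes a function of $\max_{u\in S}u_i$ alone. For small $\rho$, its derivative has constant sign and absolute value at least some $\rho'>0$, uniformly in $i$. Lemma A.1 then holds with $\rho'$ in place of $\rho$, and the converses use the target only through that lemma. □
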